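# Lotteries and balanced trading in large exchange markets: a golden-ratio threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several agents own the same kind of object, a designer can break ties by lottery and run top trading cycles (TTC), or trade probability shares through a balanced trading mechanism of Yu and Zhang. We study how large a market must be for the two methods to agree. Consider $n$ agents with strict preferences and fractional endowments of $m$ objects with integer quotas. Round the endowments by a suitably dispersed lottery, which always exists, and queue the owners at random. At every preference profile, the average distance between TTC and proportional balanced trading is then $O(m\varphi^m/\sqrt n)$, where $\varphi$ is the golden ratio. The base $\varphi$ cannot be lowered: with about $\varphi^{2m}$ agents and exponentially many copies of every object, the lottery can still misallocate a constant fraction of the supply ex ante. We also bound the effect of one agent's report on the others, and give a finite-market condition for exact truth-telling under equal and proportional balanced trading.

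**Keywords**: market design; top trading cycles; balanced trading; random tie-breaking; large markets

**JEL Classification**: C78, D47, D61

## 1 Introduction

Random allocation involves a conflict between efficiency and incentives. Running a deterministic mechanism after a lottery preserves strategy-proofness, but may leave agents wishing to exchange their chances. Allocating the chances directly removes this inefficiency, but invites manipulation. When objects are collectively owned, Che and Kojima (2010) show that the conflict disappears in large markets, because random priority converges to the probabilistic serial (PS) mechanism. This paper asks whether, and at what market size, the same happens when agents trade their endowments.

The standard mechanism for exchange is Gale's *top trading cycles* (TTC) (Shapley and Scarf, 1974). If ownership is fractional or an object has several owners, one can draw whole-unit endowments, queue the owners of each object at random, and run TTC. We call this *lottery TTC*. Yu and Zhang (2020) point out that such randomization can lose efficiency. They propose *balanced trading mechanisms* (BTMs), which replace cycles by systems of linear equations. BTMs are sd-efficient and individually rational, but they are manipulable. The choice between the two methods therefore depends on how much the lottery loses.

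Our main result determines the worst case up to a polynomial factor in the number of objects. Let there be $n$ agents with strict preferences over $m$ objects with integer quotas, and let $\varphi=(1+\sqrt5)/2$. If each agent owns one whole unit, the average distance between an agent's assignments under lottery TTC and under the Proportional-BTM is at most

$$C\sqrt m\,\frac{\varphi^m}{\sqrt n},$$

where $C$ is an absolute constant (Proposition 1). For fractional endowments, the bound holds with one more factor $\sqrt m$, provided that they are rounded by a dispersed draw, which we construct. No replication, limit distribution or support condition is required.

The exponential term is necessary. For all $m\ge8$ and $n\ge6m$, some economy has a swap of probability shares between two objects that is a Pareto improvement on lottery TTC and moves a fraction of order $\min\{1,\varphi^m/\sqrt n\}$ of the entire supply (Proposition 2). Thus the market size at which lotteries become harmless in every economy is $\varphi^{2m}\approx2.618^m$, up to a polynomial factor. Below this size, an abundant supply of every object does not remove the case for balanced trading.

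The reason is that trade amplifies sampling error. When an object runs out, the agents who wanted it turn to other objects. If too many or too few of them remain, they pass a new imbalance to the rest of the market. We track separately the imbalance caused by surplus owners and that caused by missing owners. When queues are well mixed, each exhaustion can increase only one of the two, and at most to their sum. This gives the Fibonacci recursion, and an economy made of two interleaved chains attains its growth rate.

We then consider other ways of ordering owners. The Equal-BTM, which Yu and Zhang recommend, is the limit of TTC with a suitably weighted lottery, with $2^m$ in place of $\varphi^m$ up to a polynomial factor (Proposition 3). This rests on a bound of independent interest. Under any fixed queues of owners, one report changes at most $2^m-1$ TTC assignments, however large the market, and this is tight within a factor of about two (Proposition 4). The same argument shows that truth-telling is exactly optimal under the Equal- and Proportional-BTMs for an agent with enough truthful replicas, where the required number depends only on $m$ and her utilities (Proposition 5).

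Section 2 presents the model. Section 3 gives a common description of TTC and balanced trading. Section 4 contains the main result, Section 5 treats other queues and incentives, and Section 6 concludes. Proofs are in the appendix.

**Related literature.** Bogomolnaia and Moulin (2001) introduce PS and show that random priority is not sd-efficient. Che and Kojima (2010) prove that the two converge as the copies of a fixed set of objects multiply. Zhang (2017) extends their technique to house allocation with existing tenants. Manea (2009) shows that exact sd-efficiency of random priority is rare when objects are numerous. Liu and Pycia (2012) prove asymptotic efficiency and equivalence for symmetric mechanisms under a regularity condition that limits the influence of small groups. We allow arbitrary endowments, prove a bound on influence, and identify the exponential dependence on the number of objects.

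The closest analysis of TTC is by Leshno and Lo (2021). They describe TTC in a continuum school choice model by cutoffs and trade balance equations. Our schedules are an endowment version of their description. Their approximation of finite markets fixes the set of schools and relies on regularity of the limit distribution, whereas our bounds are uniform over economies. Che and Tercieux (2026) study TTC with unit capacities and random preferences. Ehlers (2014) and Klaus (2026) study fixed tie-breaking axiomatically.

Yu and Zhang (2020) prove approximate strategy-proofness for a class of BTMs when every combination of an endowment type and a preference order has a positive limiting share. For their two leading mechanisms, Proposition 5 gives an exact conclusion without that assumption. It compares the gain from moving cutoffs with the loss from choosing worse objects, an idea used for PS by Kojima and Manea (2010) and sharpened by Nguyen (2026).

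Two tools come from elsewhere. Our endowment draw is a variant of the cycle rounding of Gandhi et al. (2006) and Budish et al. (2013). The alternating pattern in our lower bound is familiar from extremal problems for $0$–$1$ matrices, where it produces Fibonacci numbers (Ching, 1993; Farber and Berman, 2015).

## 2 The fractional endowment exchange model

An **economy** $(I,O,\succ,\omega)$ has $n$ agents and $m$ objects. Agent $i$ has a strict preference $\succ_i$ over $O$ and owns $\omega_{io}\ge0$ of object $o$, with $\sum_o\omega_{io}\le1$. Each quota $q_o=\sum_i\omega_{io}$ is a positive integer. The economy is **integral** if each agent owns one whole unit of one object. We write $o_i(S)$ for $i$'s favorite object in $S\subseteq O$. The Fibonacci numbers are $F_0=0$, $F_1=1$ and $F_{j+1}=F_j+F_{j-1}$.

**Allocation.** An allocation is a nonnegative matrix $p$ with the same row and column sums as $\omega$. It is **sd-efficient** if no other allocation gives every agent weakly more of each of her upper contour sets. For a vector or matrix $A$, let $\|A\|$ be half the sum of the absolute values of its entries. If the entries sum to zero, this equals the sum of the positive entries. Define

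$$\operatorname{dist}(p,p')=\frac{\|p-p'\|}{n},\qquad
\operatorname{waste}(p)=\frac1n\max_{a\ne b}\ \min\Big\{\sum_{i:\,a\succ_i b}p_{ib},\ \sum_{i:\,b\succ_i a}p_{ia}\Big\}.$$

The first quantity is the average total variation distance between assignments. The second is the largest per capita amount of two objects that can be swapped to the benefit of everyone involved. In an sd-efficient allocation, one of the two sums is zero for each pair $a,b$. Hence

$$\operatorname{waste}(p)\le\operatorname{dist}(p,p^*)\quad\text{for every sd-efficient }p^*.\tag{1}$$

**Balanced trading.** At a step of a BTM with remaining objects $S$, agent $i$ supplies a proportion $\lambda_{io}$ of the traded amount $x_o$ of each object $o$, and receives $x_i$ of $o_i(S)$. These amounts form the maximum solution of

$$x_i=\sum_{o\in S}\lambda_{io}x_o,\qquad x_o=\sum_{i:\,o_i(S)=o}x_i\tag{2}$$

that the remaining endowments allow. The **Proportional-BTM** $\psi^P$ uses $\lambda_{io}=\omega_{io}/q_o$ throughout. The **Equal-BTM** $\psi^E$ gives equal weights to the remaining owners of each object. Both are sd-efficient (Yu and Zhang, 2020, Proposition 1), and they coincide in integral economies.

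**Lottery TTC.** In an integral economy, arrange the owners of each object in a queue. In TTC, each remaining object points to its first remaining owner, and each agent points to her favorite remaining object. Agents in cycles leave with the objects they point to. This is the mechanism of Abdulkadiroğlu and Sönmez (2003) when each object ranks its owners first, so it is strategy-proof and Pareto efficient. It is also individually rational.

In a general economy, a **draw** is a random $0$–$1$ matrix $X$ with $\mathbb EX=\omega$, column sums $q_o$, and row sums at most one. Its distribution does not depend on preferences. Lottery TTC draws $X$, sets aside the agents who hold nothing, orders each queue uniformly and independently, and runs TTC. Let $L$ be the expected allocation.

**Definition 1.** A draw is **$\kappa$-dispersed** if, for all $h\in[-1,1]^{I\times O}$ and $\theta>0$,

$$\mathbb E\exp\big(\theta\langle h,X-\omega\rangle\big)\le\exp(\kappa n\theta^2).$$

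**Lemma 1.** *Every economy has a $16m$-dispersed draw. In an integral economy, the only draw is $X=\omega$, which is $0$-dispersed.*

**Examples.** The first example, adapted from Bogomolnaia and Moulin (2001), shows the loss from random queues. The second shows why draws must be restricted.

**Example 1.** Agents $1,\dots,4$ each own a unit of $c$. Agents $1,2$ rank $a,b,c$, and agents $3,4$ rank $b,a,c$. Agent $5$ owns $a$, agent $6$ owns $b$, and both rank $c$ first. Under $\psi^P$, each of the first four agents receives half of her favorite object and half of $c$. Under lottery TTC, each receives her second choice with probability $1/12$. Thus $\operatorname{waste}(L)=1/36$.

**Example 2.** Each of $4N$ agents owns $1/4$ of $a$ and $1/4$ of $b$. Half prefer $a$ and half prefer $b$. A coin selects one of these two groups, and all $2N$ units are distributed at random within it. This is a draw, but $\operatorname{waste}(L)=1/8$ for every $N$.

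## 3 A common description of the mechanisms

TTC and the two BTMs differ only in the order in which the owners of an object supply it.

**Queue rules.** A **queue rule** $g$ consists of continuous, nondecreasing, piecewise linear functions $g_{io}:[0,q_o]\to[0,\omega_{io}]$ with $\sum_i g_{io}(s)=s$. They do not depend on preferences. Agent $i$ supplies $g_{io}(s)$ of the first $s$ units of $o$.

The mechanism $\psi^g$ uses the current slopes of $g$ as the parameters in (2). Each step trades as much as possible without passing a kink or a quota. Three cases are of interest.

- The proportional rule $g_{io}(s)=s\,\omega_{io}/q_o$ gives $\psi^P$.
- The equal rule $g_{io}(s)=\min\{\omega_{io},\tau\}$, with $\tau$ chosen so that these amounts sum to $s$, gives $\psi^E$.
- In an integral economy, letting the owners supply their units one after another gives TTC with fixed queues.

**Schedules.** It is convenient to group together the steps that have the same remaining objects.

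**Definition 2.** A **schedule** consists of an ordering $c_1,\dots,c_m$ of $O$ and vectors $0=s(0)\le s(1)\le\dots\le s(m)=q$ with $s_{c_d}(d)=q_{c_d}$, subject to the following balance condition. Put $S_d=\{c_d,\dots,c_m\}$ and $x_i(d)=\sum_o[g_{io}(s_o(d))-g_{io}(s_o(d-1))]$. For every **stage** $d$ and object $a$,

$$\sum_{i:\,o_i(S_d)=a}x_i(d)=s_a(d)-s_a(d-1).\tag{3}$$

The outcome of the schedule gives $i$ the amount $x_i(d)$ of $o_i(S_d)$ at each stage.

A run of $\psi^g$ yields a schedule. Order the objects by exhaustion, breaking ties arbitrarily. Stage $d$ consists of the steps, if any, at which the remaining set is $S_d$.

A **share** is a triple $(i,o,s)$ with $0<s\le q_o$, and shares are measured by $dg_{io}(s)$. A share is *spent* at stage $d$ if $s_o(d-1)<s\le s_o(d)$. The objects in $S_d$ are then *available* to it, and it *buys* $o_i(S_d)$.

**Lemma 2.** *Fix a queue rule, a schedule for a profile $\succ$, and a schedule for a profile $\succ'$. Call a share distorted if, in the second schedule, it does not buy its holder's best available object according to $\succ$. If the distorted shares have measure $k$, then the shares that buy different objects in the two schedules have measure at most $(2^m-1)k$.*

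*In particular, every schedule for $\succ$ has the outcome $\psi^g(\succ)$.*

The lemma holds for arbitrary nonnegative endowments, including non-integer and zero quotas.

In an integral economy, call an agent **idle** if she ranks her own object first. Inserting idle agents into the queues does not change anyone else's TTC assignment. Indeed, a schedule remains a schedule if each idle agent joins the stage of the agent ahead of her, or stage one if she is first.

## 4 Lottery TTC and the Proportional-BTM

### 4.1 Equivalence in large markets

**Proposition 1.** *There is an absolute constant $C$ such that, for every economy and every $\kappa$-dispersed draw,*

$$\operatorname{waste}(L)\le\operatorname{dist}(L,\psi^P)\le C\sqrt{(1+\kappa)m}\ \frac{\varphi^m}{\sqrt n}.$$

Any stretch of a random queue is close to a representative sample of the owners. A run of lottery TTC therefore solves the equations of $\psi^P$ up to sampling error. The difficulty is that these equations can be singular or arbitrarily ill-conditioned, and that small errors can change the order in which objects run out. We need an estimate that is unaffected by either problem.

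Let $\lambda_{io}=\omega_{io}/q_o$. For $x\in\mathbb R^O$ supported on $S$, define

$$(T_Sx)_{ia}=\mathbf 1\{o_i(S)=a\}\sum_o\lambda_{io}x_o,\qquad (D_Sx)_a=\sum_i(T_Sx)_{ia},\qquad\beta_S(x)=\|D_Sx-x\|.$$

When the owners supply $x$ proportionally and choose from $S$, the matrix $T_Sx$ records what they demand. The number $\beta_S(x)$ is the total excess demand, and it is zero exactly when the balance equations hold.

**Lemma 3.** *Take any ordering $c_1,\dots,c_m$ and nonnegative vectors $x(d)$ supported on $S_d$, with $\sum_dx(d)=q$. Then*

$$\Big\|\psi^P-\sum_{d=1}^mT_{S_d}x(d)\Big\|\le\sum_{d=1}^mF_{m-d+4}\,\beta_{S_d}(x(d)).$$

Thus an imbalance that arises while $k$ objects remain is amplified by at most $F_{k+3}$.

### 4.2 The golden ratio is necessary

**Proposition 2.** *There is an absolute constant $c>0$ with the following property. For all $m\ge8$ and $n\ge6m$, there is an integral economy with $n$ agents, $m$ objects and at least $\lfloor n/(2m)\rfloor$ copies of each object in which*

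$$\operatorname{waste}(L)\ge c\,\min\Big\{1,\frac{\varphi^m}{\sqrt n}\Big\}.$$

By (1), the same expression bounds from below the distance of $L$ from every sd-efficient allocation. Only one queue matters in this economy. Its sampling error $Z$ has order $\sqrt n$. Successive objects then inherit errors of sizes $|Z|,|Z|,2|Z|,3|Z|,5|Z|,\dots$, with alternating signs. At the end, the sign of $Z$ decides which of two groups must accept the other's favorite object.

**Corollary 1.** *Let $m$ vary with $n$, and use the draws of Lemma 1.*

*(1) If $n/(m^2\varphi^{2m})\to\infty$, then $\operatorname{dist}(L,\psi^P)\to0$ uniformly over economies. For integral economies, $n/(m\varphi^{2m})\to\infty$ suffices.*

*(2) If $m\ge8$ and $6m\le n\le\varphi^{2m}$, then some integral economy has $\operatorname{waste}(L)\ge c$.*

Equivalently, the number of objects that lottery TTC can handle in the worst case is asymptotic to $\ln n/(2\ln\varphi)\approx1.04\ln n$.

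An integral economy is also a school choice problem in which each student has neighborhood priority at exactly one school, and each school has as many seats as neighborhood students. Single and multiple tie-breaking both give lottery TTC there, while Yu and Zhang's priority trading mechanism gives $\psi^P$. Both propositions apply to this class of problems.

## 5 Other queue rules and incentives

### 5.1 A lottery counterpart of the Equal-BTM

Every queue rule $g$ has a lottery version. After the draw, each agent $i$ who holds an object $o$ receives an independent position with distribution function $g_{io}/\omega_{io}$. Holders are queued by position and TTC is run. Let $L^g$ be the expected allocation. This mechanism is strategy-proof and individually rational, and its outcome is Pareto efficient in the drawn economy.

For the equal rule, it amounts to queuing the holders of $o$ in increasing order of $\xi_i\omega_{io}$, where the $\xi_i$ are independent uniform lottery numbers.

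**Proposition 3.** *There is an absolute constant $C$ such that, for every economy, queue rule $g$ and $\kappa$-dispersed draw,*

$$\operatorname{dist}(L^g,\psi^g)\le C\sqrt{1+\kappa}\ m^{3/2}\,\frac{2^m}{\sqrt n}.$$

### 5.2 The influence of one report

**Proposition 4.** *Let $\succ$ and $\succ'$ differ only in the preferences of a set $K$ of agents.*

*(1) For every queue rule, $\|\psi^g(\succ)-\psi^g(\succ')\|\le(2^m-1)|K|$.*

*(2) For the proportional rule, $\|\psi^P(\succ)-\psi^P(\succ')\|\le(F_{m+3}+1)|K|$.*

*Moreover, for every $m\ge3$ there is an integral economy with fixed queues in which one agent's report changes at least $2^{m-1}-1$ TTC assignments.*

Proportional supply thus lowers the worst-case rate of amplification from $2$ to at most $\varphi$.

### 5.3 Exact truth-telling

For a von Neumann–Morgenstern utility $u$ representing $\succ_i$, let $\Delta$ and $\delta$ be the largest and smallest utility differences between two distinct objects.

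**Proposition 5.** *Under $\psi^E$ or $\psi^P$, suppose that at least $2^m\Delta/\delta$ other agents have the same endowment as $i$ and report $\succ_i$. Then reporting $\succ_i$ maximizes $i$'s expected utility, whatever the remaining agents report.*

In particular, for fixed utilities, truth-telling is an exact Nash equilibrium in every sufficiently large replica of any economy.

## 6 Concluding remarks

With a fixed set of objects and dispersed draws, the Proportional- and Equal-BTMs are the large-market limits of strategy-proof lotteries. In the worst case, however, approaching the limit takes exponentially many agents. The lower bound uses specially constructed preferences, and it does not describe the loss in a typical market.

Three questions remain. First, for large $n$ our upper and lower bounds differ by a factor $\sqrt m$ in integral economies and a factor $m$ in general. Second, for $\psi^E$ with fractional endowments, we show only that the correct base lies between $\varphi$ and $2$. Third, our upper bounds do not cover general weak priorities, under which one agent can stand in several queues at once.

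## References

Abdulkadiroğlu, A. and T. Sönmez (2003). School choice: A mechanism design approach. *American Economic Review* 93, 729–747.

Bogomolnaia, A. and H. Moulin (2001). A new solution to the random assignment problem. *Journal of Economic Theory* 100, 295–328.

Boucheron, S., G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Budish, E., Y.-K. Che, F. Kojima and P. Milgrom (2013). Designing random allocation mechanisms: Theory and applications. *American Economic Review* 103, 585–623.

Che, Y.-K. and F. Kojima (2010). Asymptotic equivalence of probabilistic serial and random priority mechanisms. *Econometrica* 78, 1625–1672.

Che, Y.-K. and O. Tercieux (2026). Top trading cycles in large markets: The asymptotic irrelevance of priorities. arXiv:2607.10819.

Ching, L. (1993). The maximum determinant of an $n\times n$ lower Hessenberg $(0,1)$ matrix. *Linear Algebra and its Applications* 183, 147–153.

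Ehlers, L. (2014). Top trading with fixed tie-breaking in markets with indivisible goods. *Journal of Economic Theory* 151, 64–87.

Farber, M. and A. Berman (2015). A contribution to the connections between Fibonacci numbers and matrix theory. *Involve* 8, 491–501.

Gandhi, R., S. Khuller, S. Parthasarathy and A. Srinivasan (2006). Dependent rounding and its applications to approximation algorithms. *Journal of the ACM* 53, 324–360.

Klaus, B. (2026). On the difficulty of characterizing top trading cycles with identical houses. arXiv:2611.03251.

Kojima, F. and M. Manea (2010). Incentives in the probabilistic serial mechanism. *Journal of Economic Theory* 145, 106–123.

Leshno, J. D. and I. Lo (2021). The cutoff structure of top trading cycles in school choice. *Review of Economic Studies* 88, 1582–1623.

Liu, Q. and M. Pycia (2012). Ordinal efficiency, fairness, and incentives in large markets. Working paper.

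Manea, M. (2009). Asymptotic ordinal inefficiency of random serial dictatorship. *Theoretical Economics* 4, 165–197.

Nguyen, T. (2026). What makes a market large? arXiv:2612.06241.

Shapley, L. and H. Scarf (1974). On cores and indivisibility. *Journal of Mathematical Economics* 1, 23–37.

Yu, J. and J. Zhang (2020). Efficient and fair trading mechanisms for resource exchange in market design. arXiv:2005.06878, revised version.

Zhang, J. (2017). Doctoral dissertation, Chapter 3, as reported in Yu and Zhang (2020).

## Appendix A Proofs

We use two standard inequalities (Boucheron et al., 2013, Chapters 2 and 6).

- **Maximal inequality.** If $\mathbb Ee^{\theta Y_j}\le e^{v\theta^2}$ for all $\theta>0$ and $j=1,\dots,N$, then $\mathbb E\max_jY_j\le2\sqrt{v\ln N}$.
- **Bounded differences.** If $Y$ is a function of at most $n$ independent variables, and changing any one of them changes $Y$ by at most one, then $\mathbb Ee^{\theta(Y-\mathbb EY)}\le e^{n\theta^2/8}$.

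### Proof of Lemma 1

The integral case is immediate. In general, start from $Y=\omega$, and join agent $i$ to object $o$ whenever $0<Y_{io}<1$. Column sums are integers, so no object has degree one. If this graph has an edge, it therefore contains a cycle, or a path between two agents of degree one. Such an agent has no other positive entry.

Let $B$ have entries alternately $\varepsilon$ and $-\varepsilon$ along this cycle or path, and zero elsewhere. It has at most $2m$ nonzero entries. Take the largest $\varepsilon$ for which both $Y+B$ and $Y-B$ have entries in $[0,1]$, and move to each with probability $1/2$. Column sums are preserved, and row sums stay at most one. With probability at least $1/2$, another entry becomes an integer. The process is a bounded martingale that almost surely stops, so its final value $X$ is a draw.

Suppose that $\theta\le1/(8m)$, and put $\gamma=4m\theta^2$. Write $|\cdot|_2$ for the Euclidean norm. In expectation, one step multiplies $\exp(\theta\langle h,Y\rangle-\gamma|Y|_2^2)$ by

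$$\cosh\big(\langle\theta h-2\gamma Y,B\rangle\big)\,e^{-\gamma|B|_2^2}.$$

The entries of $\theta h-2\gamma Y$ are at most $2\theta$ in absolute value. By Cauchy–Schwarz, the squared inner product is at most $8m\theta^2|B|_2^2=2\gamma|B|_2^2$. Since $\cosh t\le e^{t^2/2}$, the multiplier is at most one. Bounded convergence and $|X|_2^2\le n$ give

$$\mathbb Ee^{\theta\langle h,X-\omega\rangle}\le e^{4mn\theta^2}.$$

If $\theta>1/(8m)$, then $\theta\langle h,X-\omega\rangle\le2n\theta\le16mn\theta^2$ for every realization. ∎

### Proof of Lemma 2

For a share, let $e$ be the object of which it is a share, and let $\mu$ and $\mu'$ be the objects it buys in the two schedules. Let $\rho(o)$ and $\rho'(o)$ be the ranks of $o$ in the two orderings. Write $|\cdot|$ for measure.

Let $G_c$ be the set of undistorted shares with $\mu'=c\succ\mu$, where $\succ$ is the holder's preference. Let $H_c$ be the set of undistorted shares with $\mu=c\succ\mu'$. Write $b\lhd c$ if $b$ precedes $c$ in both orderings. We claim that

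$$|G_c|\le k+\sum_{b\lhd c}|H_b|,\qquad |H_c|\le k+\sum_{b\lhd c}|G_b|.\tag{4}$$

Undistorted shares choose according to $\succ$ in both schedules, so by symmetry it suffices to prove the first inequality.

Fix $c$, and put $s=s(\rho(c))$ and $s'=s'(\rho'(c))$. Let $R$ and $R'$ be the sets of shares spent up to these stages in the respective schedules. Define

$$U=\{o:s'_o>s_o\}\ \cup\ \{o:\rho'(o)\le\rho'(c),\ \rho(o)>\rho(c)\}.$$

Every $o\in U$ has $\rho(o)>\rho(c)$, since otherwise $s_o=q_o$. In particular, $c\notin U$. Every $o\in U$ also has $s'_o\ge s_o$. Hence $e\in U$ on $R'\setminus R$, and $e\notin U$ on $R\setminus R'$.

Let $f=\mathbf 1_U(e)-\mathbf 1_U(\mu)$ and $f'=\mathbf 1_U(e)-\mathbf 1_U(\mu')$. By (3), $\int_Rf=\int_{R'}f'=0$. Subtracting gives

$$\int_{R'\setminus R}f'-\int_{R\setminus R'}f=\int_{R\cap R'}\big(\mathbf 1_U(\mu')-\mathbf 1_U(\mu)\big).\tag{5}$$

We have $f'\ge0$ on $R'\setminus R$ and $f\le0$ on $R\setminus R'$. For a share in $G_c$, object $c$ is available in the second schedule but not in the first. So $G_c\subseteq R'\setminus R$, and $f'=1$ on $G_c$. The left side of (5) is therefore at least $|G_c|$.

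Now take an undistorted share that contributes positively to the right side. It lies in $R\cap R'$, with $\mu'\in U$ and $b=\mu\notin U$. Since $\rho(\mu')>\rho(c)$, object $\mu'$ is available to it in the first schedule. Thus $b\succ\mu'$, and the share belongs to $H_b$.

It follows that $b$ is unavailable to this share in the second schedule, so $\rho'(b)<\rho'(c)$. Because $b\notin U$ and $b\ne c$, we also have $\rho(b)<\rho(c)$. Hence $b\lhd c$. Distorted shares contribute at most $k$ to the right side of (5), which proves (4).

Induction on $\rho(c)$ in (4) gives $\max\{|G_c|,|H_c|\}\le2^{\rho(c)-1}k$. The last object of the first ordering is always available in that schedule, so its $G_c$ is empty. Therefore $\sum_c|G_c|\le(2^{m-1}-1)k$. Using $\rho'$ gives the same bound for $\sum_c|H_c|$. Adding the distorted shares gives $(2^m-1)k$. ∎

### Proof of Lemma 3

The function $\beta_S$ is a seminorm on vectors supported on $S$. The linear map $D_S$ is monotone and preserves the sum of coordinates. Write $z^+$ and $z^-$ for the positive and negative parts of $z$.

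**Claim 1.** *$\beta_S(z^+)\le\beta_S(z)$ and $\beta_S(z^-)\le\beta_S(z)$.*

This is a discrete form of Kato's inequality. We have $\beta_S(z)=\sum_a(z_a-(D_Sz)_a)^+$. If $z_a\le0$, then $z_a^+-(D_Sz^+)_a\le0$. If $z_a>0$, then $z_a^+-(D_Sz^+)_a\le z_a-(D_Sz)_a$. Summing positive parts gives the first inequality. Applying it to $-z$ gives the second.

**Claim 2.** *Let $S'=S\setminus\{c\}$ be nonempty, and let $z\ge0$ be supported on $S'$. Then $\beta_{S'}(z)\le\beta_S(z)$ and $\|T_Sz-T_{S'}z\|\le\beta_S(z)$.*

Removing $c$ weakly raises the demand for each $a\in S'$, so each term $(z_a-(D_Sz)_a)^+$ weakly falls. This gives the first inequality. The demand that moves has size $(D_Sz)_c=(D_Sz)_c-z_c\le\beta_S(z)$, which gives the second.

For each nonempty $A\subseteq O$, fix a probability vector $\pi^A$ supported on $A$ with $D_A\pi^A=\pi^A$. It exists because $D_A$ is a stochastic matrix. For $y\ge0$, let $\Phi(y)$ be the outcome of $\psi^P$ when endowments are $\lambda_{io}y_o$.

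Suppose that $y\ge0$ is supported on $S$, with $|S|=k$. Subtract from $y$ the largest multiple of $\pi^S$ that leaves it nonnegative, delete from $S$ an object whose coordinate is now zero, and repeat. This yields a chain $S=A_1\supset\dots\supset A_k$, each set having one object fewer than the one before, and a representation

$$y=\sum_jt_j\pi^{A_j},\qquad t_j\ge0.$$

Any representation of this form defines a schedule, once the objects outside $S$ are put first with empty stages. By Lemma 2,

$$\Phi(y)=\sum_jt_jT_{A_j}\pi^{A_j}.\tag{6}$$

**Claim 3.** *If $x,y\ge0$ are supported on $S$ and $|S|=k$, then*

$$\|\Phi(y+x)-\Phi(y)-T_Sx\|\le F_{k+3}\,\beta_S(x).$$

For each chain, the vectors $\pi^{A_1},\dots,\pi^{A_k}$ generate a closed convex cone. These finitely many cones cover $\mathbb R^S_+$. The segment from $y$ to $y+x$ thus splits into finitely many pieces, each contained in one cone. Over these pieces, the left side of the claim is subadditive and the right side is additive. We may therefore assume that $y$ and $y+x$ lie in the same cone.

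Subtracting their representations gives $x=\sum_j\tau_j\pi^{A_j}$, where the $\tau_j$ can have either sign. Put $z_j=\sum_{l\ge j}\tau_l\pi^{A_l}$. Then $z_1=x$, and $z_j$ is supported on $A_j$. By (6) and summation by parts,

$$\Phi(y+x)-\Phi(y)-T_Sx=\sum_{j=1}^{k-1}(T_{A_{j+1}}-T_{A_j})z_{j+1}.\tag{7}$$

Write $\beta_j=\beta_{A_j}$ and $\varepsilon=\beta_S(x)$. We show by induction that the larger of $\beta_j(z_j^+)$ and $\beta_j(z_j^-)$ is at most $F_j\varepsilon$, and the smaller is at most $F_{j-1}\varepsilon$. This holds for $j=1$ because $x\ge0$.

Suppose it holds for some $j<k$. We have $z_{j+1}=z_j-\tau_j\pi^{A_j}$ and $\beta_j(\pi^{A_j})=0$. Claim 1 gives

$$\beta_j(z_{j+1}^\pm)\le\beta_j(z_{j+1})=\beta_j(z_j)\le(F_j+F_{j-1})\varepsilon=F_{j+1}\varepsilon.$$

One of the two parts satisfies a better bound. If $\tau_j\ge0$, then $z_{j+1}^+=(z_j^+-\tau_j\pi^{A_j})^+$, so Claim 1 gives

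$$\beta_j(z_{j+1}^+)\le\beta_j(z_j^+)\le F_j\varepsilon.$$

If $\tau_j<0$, then $z_{j+1}^-=(z_j^--|\tau_j|\pi^{A_j})^+$, and in the same way $\beta_j(z_{j+1}^-)\le F_j\varepsilon$. By the first part of Claim 2, these bounds remain valid with $\beta_{j+1}$ in place of $\beta_j$. This completes the induction.

By the second part of Claim 2, term $j$ of (7) has norm at most $\beta_j(z_{j+1}^+)+\beta_j(z_{j+1}^-)\le F_{j+2}\varepsilon$. Since $\sum_{j=1}^{k-1}F_{j+2}=F_{k+3}-3$, Claim 3 follows.

Finally, apply Claim 3 with $S=S_d$, $x=x(d)$ and $y=\sum_{l>d}x(l)$, and sum over $d$. The terms in $\Phi$ telescope to $\Phi(q)-\Phi(0)=\psi^P$. ∎

### Proof of Proposition 1

The first inequality is (1). For the second, generate the queues by independent uniform numbers $\xi_i\in(0,1)$, with lower numbers first.

**Step 1: a uniform sampling bound.** Let $\mathcal H\subseteq[-1,1]^{I\times O}$ be a fixed set of at most $8^m$ matrices, and define

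$$W=\max_{h\in\mathcal H}\ \sup_{t\in[0,1]^O}\Big|\sum_{i,o}h_{io}\big(X_{io}\mathbf 1\{\xi_i\le t_o\}-\omega_{io}t_o\big)\Big|.$$

For each $h$, the supremum is at most $W_1(h)+W_2(h)$, where

$$W_1(h)=\sum_o\sup_{t\in[0,1]}\Big|\sum_ih_{io}X_{io}(\mathbf 1\{\xi_i\le t\}-t)\Big|,\qquad W_2(h)=\sum_o\Big|\sum_ih_{io}(X_{io}-\omega_{io})\Big|.$$

Choosing a sign for each object writes $\max_hW_2(h)$ as a maximum of at most $16^m$ linear forms covered by Definition 1. Its expectation is at most $2\sqrt{\kappa nm\ln16}$.

For $W_1$, condition on $X$. By symmetrization, the expected term for object $o$ is at most

$$2\,\mathbb E\sup_t\Big|\sum_i\epsilon_ih_{io}X_{io}\mathbf 1\{\xi_i\le t\}\Big|,$$

where the $\epsilon_i$ are independent fair signs. Given the $\xi_i$, this supremum is the largest absolute partial sum of $q_o$ independent centered terms bounded by one. Doob's $L^2$ inequality bounds its mean by $2\sqrt{q_o}$. Thus

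$$\mathbb E[W_1(h)\mid X]\le4\sum_o\sqrt{q_o}\le4\sqrt{mn}.$$

Changing one $\xi_i$ changes $W_1(h)$ by at most one. The two standard inequalities give $\mathbb E\max_hW_1(h)\le4\sqrt{mn}+\sqrt{nm(\ln8)/2}$. Hence, for an absolute constant $C_0$,

$$\mathbb EW\le C_0\sqrt{(1+\kappa)mn}.\tag{8}$$

**Step 2: the realized run is nearly balanced.** Let $\chi_{ia}=\mathbf 1\{L_{ia}>\psi^P_{ia}\}$. This matrix is not random, and $\|L-\psi^P\|=\langle\chi,L-\psi^P\rangle$. Let $\mathcal H$ consist of the matrices

$$h^{S,U}_{io}=\mathbf 1_U(o_i(S))-\mathbf 1_U(o),\qquad h^S_{io}=\chi_{i,o_i(S)},$$

for all $S,U\subseteq O$ with $S\ne\emptyset$.

Take the schedule of the realized run of TTC. Put $t_o(0)=0$. For $d\ge1$, put $t_o(d)=1$ if $o\in\{c_1,\dots,c_d\}$. Otherwise, let $t_o(d)$ be the largest $\xi_i$ among the holders of $o$ served by the end of stage $d$, or zero if there is none. Define

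$$x_o(d)=q_o\big(t_o(d)-t_o(d-1)\big),\qquad Y_{io}(d)=X_{io}\mathbf 1\{t_o(d-1)<\xi_i\le t_o(d)\}.$$

The vectors $x(d)$ satisfy the hypotheses of Lemma 3. Also, $Y_{io}(d)=1$ exactly when $i$ holds $o$ and is served at stage $d$. For all $h\in\mathcal H$,

$$\Big|\sum_{i,o}h_{io}\big(Y_{io}(d)-\lambda_{io}x_o(d)\big)\Big|\le2W.\tag{9}$$

Each stage is a union of cycles, so $\langle h^{S_d,U},Y(d)\rangle=0$ for all $U$. By (9),

$$\beta_{S_d}(x(d))=\max_U\sum_{i,o}h^{S_d,U}_{io}\lambda_{io}x_o(d)\le2W.$$

Let $P=\sum_dT_{S_d}x(d)$. Lemma 3 gives $\|P-\psi^P\|\le2F_{m+5}W$.

**Step 3: conclusion.** Let $M$ be the realized TTC allocation. Summing (9) over $d$ with $h=h^{S_d}$ gives $\langle\chi,M-P\rangle\le2mW$. The entries of $P-\psi^P$ sum to zero, so $\langle\chi,P-\psi^P\rangle\le\|P-\psi^P\|$. Taking expectations,

$$\|L-\psi^P\|\le2(m+F_{m+5})\,\mathbb EW.$$

Use (8) and $m+F_{m+5}=O(\varphi^m)$, and divide by $n$. ∎

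### Proof of Proposition 2

Let $\sigma=\lfloor\sqrt{n/44}\rfloor\ge1$. Let $r$ be the largest integer in $\{1,\dots,m-7\}$ with $F_r\le\sigma$. Then

$$F_r\ge\min\{F_{m-7},\sigma/2\}.\tag{10}$$

Put $f_0=1$ and $f_j=F_j$ for $j\ge1$. The Fibonacci recursion gives

$$f_l=\sum_{0\le j<l,\ l-j\text{ odd}}f_j\qquad(l\ge1).\tag{11}$$

**The economy.** Start with the $r+7$ objects $v,w,e_0,\dots,e_{r+2},a^*,b^*$. Write $a=e_{r+1}$ and $b=e_{r+2}$. For $0\le j\le r$, let $\ell_j$ be the one of $e_{r+1},e_{r+2}$ whose index has parity opposite to $j$. The table gives the top of each ranking. The rest is arbitrary.

| Object owned | Number of owners | Ranking begins with |
|---|---|---|
| $v$ | $2\sigma^2$ | $w$ |
| $w$ (red owners) | $2\sigma^2$ | $v,\ e_0$ |
| $w$ (blue owners) | $2\sigma^2$ | $v,\ w$ |
| $e_0$ | $\sigma^2+\sigma$ | $w,\ \ell_0$ |
| $e_1$ | $2f_1\sigma$ | $e_0,\ \ell_1$ |
| $e_j$, $2\le j\le r$ | $2f_j\sigma$ | $e_{j-2},\ e_{j-1},\ \ell_j$ |
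| $a$ | $2f_{r+1}\sigma$ | $e_{r-1},\ e_r,\ a^*,\ b^*$ |
| $b$ | $2f_r\sigma$ | $e_r,\ b^*,\ a^*$ |
| $a^*$ | $f_{r+1}\sigma$ | $a,\ b$ |
| $b^*$ | $f_r\sigma$ | $b,\ a$ |

The number of these agents is at most

$$7\sigma^2+(2F_{r+3}+2F_r+F_{r+2})\sigma\le7\sigma^2+15F_r\sigma\le22\sigma^2\le n/2.$$

Add objects until there are $m$. Then add idle agents, spread as evenly as possible over all objects, until there are $n$. Every object now has at least $\lfloor n/(2m)\rfloor$ copies. Everyone in the table ranks the added objects last, so the additions do not affect their assignments and can be ignored. By Lemma 2, we may compute TTC by exhibiting any schedule.

**The sampling error.** The first $2\sigma^2$ owners of $w$ trade with the owners of $v$, which exhausts $v$. Let $\sigma^2+Z$ be the number of red agents among the remaining owners of $w$. By Stirling's formula, there is an absolute constant $\eta>0$ such that

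$$\Pr(Z=j)=\binom{2\sigma^2}{\sigma^2+j}^2\Big/\binom{4\sigma^2}{2\sigma^2}\ge\frac{\eta}{\sigma}\qquad\text{for }|j|\le\sigma.\tag{12}$$

Suppose that $|Z|\le\sigma$, and put

$$t_j=f_j\big(\sigma-(-1)^jZ\big)\ge0.$$

The remaining blue agents keep $w$, and the remaining red agents trade with owners of $e_0$. This exhausts $w$ and leaves $t_0$ copies of $e_0$. No other queue matters, because the owners of each other object agree on all the choices used below.

**Amplification.** For $j=0,1,\dots,r$ in turn, clear the cycle

$$e_j\to\ell_j\to\cdots\to e_{j+3}\to e_{j+1}\to e_j$$

exactly $t_j$ times, and then remove $e_j$. Here $o\to o'$ means that an owner of $o$ receives $o'$. The indices fall by two from $\ell_j$ down to $e_{j+1}$, and these two objects may coincide. Since $v,w,e_0,\dots,e_{j-1}$ have been removed, everyone in the cycle receives her favorite remaining object.

To check the quantities, note that cycle $j$ uses $e_l$ with $l>j$ exactly when $l-j$ is odd. For $1\le l\le r+1$, identity (11) shows that the cycles with $j<l$ use

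$$\sum_{j<l,\ l-j\text{ odd}}t_j=f_l\big(\sigma+(-1)^lZ\big)=2f_l\sigma-t_l$$

copies of $e_l$. This leaves exactly $t_l$ copies, so cycle $l$ exhausts $e_l$ when $l\le r$. Object $b$ has the same quota as $e_r$, is used by the same cycles $j<r$, and is not used by cycle $r$. It therefore retains $t_r$ copies.

**The loss.** Let $Z'=(-1)^rZ$. There now remain $f_{r+1}(\sigma+Z')$ copies of $a$ and $f_r(\sigma-Z')$ copies of $b$. Owners of $a$ trade with owners of $a^*$, and owners of $b$ with owners of $b^*$, for as long as possible.

If $Z'>0$, this exhausts $a^*$ and $b$. It leaves $f_{r+1}Z'$ owners of $a$ and $f_rZ'$ owners of $b^*$, who then trade. So $f_rZ'$ agents who prefer $b$ to $a$ receive $a$.

If $Z'<0$, it exhausts $a$ and $b^*$. It leaves $f_{r+1}|Z'|$ owners of $a^*$ and $f_r|Z'|$ owners of $b$, who then trade. So $f_r|Z'|$ agents who prefer $a$ to $b$ receive $b$.

By (12), both sums in the definition of waste for the pair $a,b$ are at least

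$$F_r\sum_{j=1}^{\sigma}\frac{j\eta}{\sigma}\ge\frac{\eta F_r\sigma}{2}.$$

Realizations with $|Z|>\sigma$ can only add to these sums. Hence $\operatorname{waste}(L)\ge\eta F_r\sigma/(2n)$. The proposition follows from (10), $F_{m-7}\ge\varphi^{m-9}$ and $\sigma\ge\frac12\sqrt{n/44}$. ∎

Corollary 1 follows directly from Lemma 1 and Propositions 1 and 2.

### Proof of Proposition 3

Fix a schedule for $\psi^g$. Put an agent $i$ who holds $o$ in *group* $d$ if her position lies in $(s_o(d-1),s_o(d)]$, and call $o_i(S_d)$ her *target*. She belongs to group $d$ with probability $x_i(d)$. The $0$–$1$ matrix of targets therefore has expectation $\psi^g$.

Let $e_i$ be the object held by $i$. The total excess demand of group $d$ is

$$K_d=\max_{U\subseteq O}\ \sum_{i\in\text{group }d}\big(\mathbf 1_U(o_i(S_d))-\mathbf 1_U(e_i)\big).$$

Fix $U$. Conditional on $X$, the sum has independent terms, each confined to an interval of length one. Its conditional mean is $\langle h,X\rangle$ for a fixed $h\in[-1,1]^{I\times O}$, and $\langle h,\omega\rangle=0$ by (3). Its moment generating function is thus at most $\exp((\kappa+\frac18)n\theta^2)$. By the maximal inequality,

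$$\mathbb EK_d\le2\sqrt{(\kappa+\tfrac18)nm\ln2}.$$

Balance group $d$ by adding $K_d$ fictitious agents to it. Each owns a unit of an object in excess demand and ranks first an object in excess supply. Both objects belong to $S_d$. Insert these agents into the queues so that the groups remain in order. The groups now form a schedule for the enlarged integral economy, in which every real agent receives her target.

If the fictitious agents are made idle instead, every real agent receives her assignment in the realized run of TTC. Only the shares of fictitious agents can be distorted by this change. By Lemma 2, at most $2^m\sum_dK_d$ real agents miss their targets in that run. Hence $\|L^g-\psi^g\|\le2^m\sum_d\mathbb EK_d$, which gives the result. ∎

### Proof of Proposition 4

(1) Only shares held by members of $K$ can be distorted, and they have measure at most $|K|$. Apply Lemma 2.

(2) Take a schedule for $\psi^P(\succ')$, and let $x(d)=s(d)-s(d-1)$. Let $k_d$ be the amount supplied by $K$ at stage $d$, so that $\sum_dk_d\le|K|$. Define $T$ and $\beta$ from $\succ$, and $T'$ from $\succ'$. Then $\|T_{S_d}x(d)-T'_{S_d}x(d)\|\le k_d$. Since the stage is balanced under $\succ'$, we also have $\beta_{S_d}(x(d))\le k_d$. Lemma 3 and the triangle inequality give the bound.

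For the last statement, let $r=m-2$ and take objects $c_1,\dots,c_r,a,b$. The queue of $a$ consists of groups $A_0,A_1,\dots,A_r$, and that of $b$ consists of groups $B_1,\dots,B_r$. A group with index $t$ has $2^t$ members. For $t\ge1$, the rankings in $A_t$ begin with $c_t,b,a$, and those in $B_t$ begin with $c_t,a,b$. Object $c_t$ has $2^t$ owners, of whom half rank $a$ first and half rank $b$ first.

In both schedules below, stage $t\le r$ gives all owners of $c_t$ their first choices and removes $c_t$.

- Suppose that the agent in $A_0$ ranks $a$ first, so that she is idle. The first halves of $A_t$ and $B_t$ receive $c_t$ at stage $t$. Their second halves trade with each other at stage $t+1$.
- Suppose that she ranks $b$ first. At stage $t$, all of $B_t$ receive $c_t$ and all of $A_{t-1}$ receive $b$. At the end, $b$ is removed and the members of $A_r$ keep $a$.

Every stage is balanced in both cases, so these are the TTC outcomes. They differ for $A_0$, for the first half of each $A_t$, and for the second half of each $B_t$. This makes $1+\sum_{t=1}^r2^t=2^{m-1}-1$ agents. ∎

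### Proof of Proposition 5

Let $N$ be the number of other agents who have $i$'s endowment and report $\succ_i$. Under either rule, they have the same functions $g_{io}$ as $i$. When $i$ is truthful, they therefore receive her assignment $p_i$.

Suppose that $i$ misreports and receives $p'_i$, while each of the $N$ agents receives $\hat p$. Let $k$ be the measure of distorted shares, all of which belong to $i$. The assignment $\hat p$ is what $i$'s shares would buy at the new cutoffs if they chose according to $\succ_i$. Hence

$$u\cdot p'_i\le u\cdot\hat p-\delta k.$$

Lemma 2 gives $N\|\hat p-p_i\|\le2^mk$. Since $\hat p$ and $p_i$ have the same total size,

$$u\cdot(p'_i-p_i)\le\Delta\|\hat p-p_i\|-\delta k\le\Big(\frac{2^m\Delta}{N}-\delta\Big)k\le0.\qquad∎$$
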